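# A Non-Invariant Self-Starting Control Chart for Nonparametric Profiles and Its Minimax Run Length

Claude

*Autonomous unpublished manuscript*

**Abstract:** Self-starting profile charts remove the unknown in-control (IC) curve by comparing new profiles with old ones. This makes them invariant to that curve, and a shift that is too small for the available history is absorbed into the baseline. This paper asks whether absorption is the price of controlling false alarms at every IC curve. It is not. We propose a chart that also monitors the angle between the estimated shift and the pooled mean profile. Its IC run length is exactly geometric for every IC curve. For normal errors and Sobolev classes, as the profile size and the IC average run length (ARL) grow at suitable rates, we find the exact first-order minimax detection boundary. The chart attains it without knowing any smoothness parameter. If the IC curve is smoother than the shift, its out-of-control ARL is asymptotically minimax, and remains so for a range of short histories at which every invariant chart needs a positive power of the IC ARL.

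**Key words and phrases:** Adaptive testing, Change point, Invariance, Minimax detection, Profile monitoring, Self-starting chart, Statistical process control.

## 1. Introduction

The quality of a product is often recorded as a curve, or profile, and monitoring must often begin after only a few in-control (IC) profiles have been collected. Zou, Qiu and Hawkins (2009) treat this problem by combining the change-point formulation of Hawkins, Qiu and Kang (2003) with an adaptive nonparametric test. Their statistic uses differences of segment means. Apart from its variance estimator, it is unchanged when one curve is added to all profiles, so its power depends on the smoothness of the shift and not on the IC curve $g$. Invariance is also the standard treatment of an unknown univariate baseline (Pollak and Siegmund (1991)).

Invariant charts have a familiar weakness. With $\tau$ IC profiles followed by $m$ out-of-control (OC) profiles, and $t=\tau+m$, their effective sample size is
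$$H=\tau m/t .$$
This never exceeds $\tau$, so waiting cannot make up for a short history. However, the user needs only the *false alarm rate* to be free of $g$, whereas invariance also forces the *power* to be free of $g$. In the simulations of Zou, Qiu and Hawkins, $g(x)=1-e^{-x}$ is much smoother than the oscillating shifts. Can a chart profit from this and remain valid for every $g$, however rough? If so, by how much?

We answer both questions for normal errors, in an asymptotic regime where the false alarm rate tends to zero. When $g$ is smoother than the shift and the history is not too short, the best effective sample size for a valid chart is
$$G=m\,(1-m^2/t^2)^{1/2}=H\,(1+2m/\tau)^{1/2}. \tag{1.1}$$
Unlike $H$, it is unbounded in $m$, growing like $(2\tau m)^{1/2}$. The history required is then governed by the smoothness of $g$ rather than that of the shift. One chart attains (1.1), and for arbitrary $g$ it still attains the detection boundary of invariant charts.

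Several lines of work are related. Sharp testing against a known curve is due to Ermakov (1990); see also Ingster and Suslina (2003). Saha and Ramdas (2026) obtain first-order optimal delays when both distributions are unknown, for a fixed pair of distributions and a history much longer than the delay. The gain in (1.1) vanishes in that regime. Gerber and Polyanskiy (2022) note that the smaller sample governs two-sample testing over a common Sobolev class. They find a product trade-off like $\tau m$, up to constants, in the different problem of assigning a third sample to one of two simulated sources. Wang, Huwang and Yu (2015) use James–Stein estimates in Phase I. Exact tests along a direction chosen from pooled or auxiliary data appear in Läuter (1996) and McCormack and Hoff (2022), and we borrow that device. To our knowledge, neither (1.1) nor the optimal run lengths below have appeared before.

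Section 2 describes the chart and Section 3 gives its performance. Section 4 contains some remarks, and proofs are in the Appendix.

## 2. Methodology

### 2.1. Change-point model and valid charts

Profiles are observed at fixed points $x_1,\dots,x_n$, and
$$y_{ij}=g(x_i)+\delta(x_i)\,1\{j>\tau\}+\varepsilon_{ij}. \tag{2.1}$$
Unless stated otherwise, the errors are i.i.d. $N(0,\sigma^2)$. The first $m_0\ge2$ profiles are IC, and $g$, $\delta$, $\sigma$ and $\tau\ge m_0$ are unknown.

Fix an ordered basis that is orthonormal for $n^{-1}\sum_i f(x_i)f'(x_i)$, such as discrete cosines or polynomials. We identify a curve $f$ with its coefficient vector $(f_1,\dots,f_n)$ and write $\|f\|$ for the Euclidean norm of that vector. Let $\mathbf Y_j$ be the $j$th profile, let $\bar{\mathbf Y}_{k,t}$ be the mean of profiles $k+1,\dots,t$, and put $\kappa=n/\sigma^2$.

A chart is a possibly randomized stopping time $T>m_0$. It is *valid* if, when $\delta=0$,
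$$\Pr(T=t\mid T\ge t)\le\alpha\quad\text{for all } t,\ g,\ \sigma .$$
It is *invariant* if $T$ is unchanged when the same curve is added to every profile.

### 2.2. The charting statistic

For $m_0\le k<t$, put
$$A=\{nk(t-k)/t\}^{1/2}(\bar{\mathbf Y}_{k,t}-\bar{\mathbf Y}_{0,k}),\qquad B=(nt)^{1/2}\bar{\mathbf Y}_{0,t}.$$
Let $\tilde\sigma^2$ be the sum of squares of the $y_{ij}$ about the two segment mean profiles, divided by the lower $\alpha^2$-quantile of $\chi^2_{n(t-2)}$. For a band $I$ of $p$ consecutive indices, define
$$Z_I=p\,\varphi\!\left(\frac{\|A_I\|^2}{p\tilde\sigma^2}\right)+p\,\frac{\langle A_I,B_I\rangle^2}{\|A_I\|^2\|B_I\|^2},\qquad \varphi(x)=(x-1-\log x)1\{x>1\}. \tag{2.2}$$

The first term is an invariant measure of the size of the shift. The second is $p$ times a squared cosine. In control, $A$ is isotropic and independent of $B$, so the law of this cosine is free of $g$. After a shift, the pooled mean contains $(m/t)\delta$, and $A$ and $B$ line up in bands where $g$ is small. Thus the new profiles supply a direction, and the old profiles are needed only for a one-dimensional comparison along it.

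For an integer $K\ge1$, let $\mathcal P_K$ consist of the nonempty bands
$$\{\ell\le n/\log n:\ 2^{j/K}\le\ell<2^{(j+1)/K}\},\qquad j\ge0 .$$
For $n\ge3$, the charting statistic is
$$W_t=\max_{m_0\le k<t}\ \max_{K\le\log n}\ \sum_{I\in\mathcal P_K}(Z_I-8\log\log n)_+ . \tag{2.3}$$

### 2.3. Conditional control limits

The joint law of the $W_t$ over time depends on $g$. We therefore use conditional limits, as Chen, Zi and Zou (2016) do for rank charts. Let $S_t=(\bar{\mathbf Y}_{0,t},\sum_{j\le t}\|\mathbf Y_j\|^2)$. The IC law $\Pi_t$ of the first $t$ profiles given $S_t$ is known, because their residuals from $\bar{\mathbf Y}_{0,t}$ are uniform on a sphere.

The chart signals when $W_t>h_t(S_t)$, with randomization at equality. The limits are chosen recursively so that
$$\Pi_t(T=t\mid T\ge t)=\alpha. \tag{2.4}$$
We call this the angle change point (ANCP) chart. Its *permutation version* takes $S_t$ to be the order statistics at each design point. In that case $\Pi_t$ permutes the time labels independently at each point.

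**Proposition 1** *In control, the ANCP chart satisfies $\Pr(T>t)=(1-\alpha)^{t-m_0}$ for every $g$, $\sigma$ and $t\ge m_0$. For the permutation version, this holds under every i.i.d. error distribution.*

## 3. Run Length Performance

Let $\mathcal E(s,L)=\{f:\sum_\ell\ell^{2s}f_\ell^2\le L^2\}$. We consider shifts in
$$\mathcal D=\{\delta\in\mathcal E(s,L):\|\delta\|\ge\rho\}$$
and evaluate power at $g\in\mathcal E(r,M)$. Validity is still required at every $g$. Put $z=\{2\log(1/\alpha)\}^{1/2}$ and $t=\tau+m$. The positive constants $\sigma,r,s,L,M$ are fixed, the other quantities may depend on $n$, and $n\to\infty$.

**Conditions:**

(C1) $\rho\to0$ and $\rho^{-1/s}=o(n/\log n)$.

(C2) $\log t+\log\log n=o(z^2)$.

(C3) $\log z=o\{\log(1/\rho)\}$.

Condition (C1) says that the design resolves the shifts. By (C2), the IC ARL is long compared with the horizon, while (C3) keeps the problem nonparametric.

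### 3.1. The detection boundary

Define $a=(\kappa H)^{1/2}\delta$, $b=(\kappa t)^{1/2}(g+m\delta/t)$, and
$$J(g,\delta)=\sum_\ell\left(\tfrac12a_\ell^4+a_\ell^2b_\ell^2\right),\qquad \Psi^2=\min_{g\in\mathcal E(r,M),\,\delta\in\mathcal D}J(g,\delta). \tag{3.1}$$
Without the term $a_\ell^2b_\ell^2$, this is Ermakov's extremal problem. Its solution has $\|\delta\|=\rho$ and $\delta_\ell^2\propto\{1-(\ell/\ell_1)^{2s}\}_+$ with $\ell_1\asymp\rho^{-1/s}$, and gives
$$U_{s,L}^2(\rho):=\frac{\kappa^2}{2}\min_{\delta\in\mathcal D}\sum_\ell\delta_\ell^4\ \sim\ \frac{(2s+1)\,\kappa^2\rho^{4+1/s}}{(4s+1)^{1+1/(2s)}L^{1/s}}. \tag{3.2}$$
Write $U=U_{s,L}(\rho)$. At this extremal $\delta$,
$$J(-m\delta/t,\delta)=H^2U^2,\qquad J(0,\delta)=G^2U^2. \tag{3.3}$$

**Proposition 2** *Assume (C1)–(C3).*

*(i) If $\limsup\Psi/z<1$, then for any valid charts the infimum of $\Pr(T\le t)$ over $\mathcal E(r,M)\times\mathcal D$ tends to 0.*

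*(ii) If $\liminf\Psi/z>1$, then the ANCP chart has $\Pr(\tau<T\le t)\to1$ uniformly over $\mathcal E(r,M)\times\mathcal D$. This remains true if a fixed number of leading coefficients of $g$ are changed arbitrarily.*

*(iii) If $\liminf HU/z>1$, the same conclusion holds uniformly over $\mathbb R^n\times\mathcal D$. If $\limsup HU/z<1$, then any valid invariant charts have $\inf_{\mathcal D}\Pr(T\le t)\to0$ at every $g$.*

### 3.2. OC ARL and comparison with invariant charts

Let $\mathrm{ARL}_1(g)=\sup_{\delta\in\mathcal D}E(T-\tau\mid T>\tau)$. Put $D=z/U$, and let $m^*$ be the real value of $m$ at which $G=D$:
$$m^{*2}\left\{1-\frac{m^{*2}}{(\tau+m^*)^2}\right\}=D^2. \tag{3.4}$$
As $\tau/D\to\infty$ we have $m^*\sim D$, so $D$ is the delay corresponding to an unlimited history. As $\tau/D\to0$ we have $m^*\sim D^2/(2\tau)$. Let $D_r=z/U_{r,M}(\rho)$. When $r>s$, the ratio $D_r/D$ is of order $\rho^{1/(2s)-1/(2r)}$ and tends to zero.

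**Proposition 3** *Assume (C1)–(C3) with $\tau+D$ in place of $t$. Suppose that $\log n=O(z^2)$, $D\to\infty$, and $\tau/D\to\vartheta\in[0,\infty)$.*

*(i) Any valid charts have $\mathrm{ARL}_1(g)\ge\{1-o(1)\}m^*$ at every $g$.*

*(ii) The ANCP chart has $\mathrm{ARL}_1(g)\sim m^*$ in each of the following cases:*

- *(a) $\vartheta>0$ and $\lim_{\ell_0\to\infty}\sup_n\sum_{\ell>\ell_0}\ell^{2s}g_\ell^2=0$;*
- *(b) $\vartheta=0$, $g\in\mathcal E(r,M)$ with $r>s$, and $\tau/D_r\to\infty$.*

*(iii) At every $g$, any valid invariant charts satisfy*
$$\liminf\frac{\mathrm{ARL}_1(g)}{D}\ge\frac{\vartheta}{\vartheta-1}\ \text{ if }\vartheta\ge1,\qquad \mathrm{ARL}_1(g)\ge\alpha^{-(1-\vartheta^2)+o(1)}\ \text{ if }\vartheta<1 .$$

*(iv) If $r>s$ and $\tau/D_r\to\vartheta'<1$, then any valid charts have $\sup_{g\in\mathcal E(r,M)}\mathrm{ARL}_1(g)\ge\alpha^{-(1-\vartheta'^2)+o(1)}$.*

Case (a) covers every fixed coefficient sequence with $\sum\ell^{2s}g_\ell^2<\infty$. So invariance is inefficient at each fixed IC curve having the same Sobolev order as the shifts. Table 1 shows the size of the loss.

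Table 1. Limiting values of $\mathrm{ARL}_1/D$ in case (a), computed from Proposition 3.

| $\tau/D$ | 4 | 2 | 1.25 | 1 | 0.5 | 0.25 | 0.1 |
|---|---|---|---|---|---|---|---|
| ANCP chart (optimal) | 1.02 | 1.07 | 1.14 | 1.19 | 1.52 | 2.33 | 5.15 |
| Invariant charts (lower bound) | 1.33 | 2 | 5 | ∞ | ∞ | ∞ | ∞ |

For an example of case (b), take $s=2$, $r=4$, $\rho=n^{-1/2}$, $\alpha=\exp(-\log^2n)$ and $\tau\sim n^{1/10}$. Every valid invariant chart has $\mathrm{ARL}_1\ge\alpha^{-1+o(1)}$, which on the logarithmic scale is no better than ignoring the data. The ANCP chart has $\mathrm{ARL}_1\asymp n^{3/20}\log^2n$.

### 3.3. Rough IC curves and permutation limits

For band-limited shifts, the chart is also optimal pair by pair, with no assumption on $g$. Define
$$\mathcal I=\sum_{I\in\mathcal P_K}\left(\frac{\|a_I\|^4}{2p}+\frac{\langle a_I,b_I\rangle^2}{p+\|b_I\|^2}\right),\qquad p=|I| .$$

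**Proposition 4** *Assume (C2) and fix $K$. Let $g$ be arbitrary, and let $\delta$ be supported on a bounded number of bands of $\mathcal P_K$, each with $p/z^2\to\infty$.*

*(i) If $\liminf\mathcal I/z^2>1$, the ANCP chart has $\Pr(\tau<T\le t)\to1$.*

*(ii) If $\limsup\mathcal I/z^2<1$, then for any valid charts there are pairs $(g',\delta')$ at which $\Pr(T\le t)\to0$, and whose $2\times2$ Gram matrix on each band lies between $1-o(1)$ and $1+o(1)$ times that of $(g,\delta)$.*

**Remark 1** Suppose there is one band and $g_I\perp\delta_I$. Then $\mathcal I$ equals its invariant part multiplied by $1+(2m/\tau)/(1+\|b_I\|^2/p)$. The gain in (1.1) therefore fades only when the pooled curve in that band rises above the noise level. □

**Proposition 5** *Under normal errors, Proposition 2(ii) also holds for the permutation version, uniformly over those shifts that satisfy $H^2\sum_i\delta(x_i)^4\le\epsilon_nz^2$ for a given sequence $\epsilon_n\to0$.*

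By (3.2) and (C1), this includes the local shifts with $\max_i|\delta(x_i)|=O(\rho)$ when $HU=O(z)$.

## 4. Concluding Remarks

Validity for every IC curve is a much weaker requirement than invariance. Under the conditions above, dropping invariance raises the effective sample size from $H$ to $G$, and lowers the history needed to avoid absorption from the scale $D$ to the scale $D_r$. If a nominal curve is available, it can be subtracted first. The smoothness conditions then concern the departure of $g$ from it, and a wrong nominal curve does not affect validity.

Proposition 1 is exact. The other results are first-order limits under normal errors, and their remainders may decay slowly. We have not studied finite-sample performance, optimality at fixed $\alpha$, or correlated errors.

## Appendix: Statistical Properties of the ANCP Chart

We divide $A$, $B$ and $\tilde\sigma$ by $\sigma$. At $k=\tau$, the vectors $A\sim N(a,\mathbf I)$ and $B\sim N(b,\mathbf I)$ are independent. They are also independent of the within-segment residuals, whose law is free of $(g,\delta)$.

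**Proof of Proposition 1.** Suppose that $\Pr(T>t-1\mid S_{t-1})=(1-\alpha)^{t-1-m_0}$, as holds for $t=m_0+1$. In both versions, $S_t$ is a function of $(S_{t-1},\mathbf Y_t)$, and $\mathbf Y_t$ is independent of the past. Hence $\Pr(T>t-1\mid S_t)$ has the same value, and (2.4) completes the induction. □

It follows that, when $t\alpha\le1/2$,
$$\Pi_t(W_t\ge h_t)\ge\alpha/2. \tag{A.1}$$
Under normal errors this holds almost surely out of control as well, because the IC and OC laws are equivalent.

**Lemma 1** *Assume (C2) and let $0<\epsilon<1$. For large $n$, the ANCP chart has $\Pi_t\{W_t\ge(1+\epsilon)z^2\}\le\alpha^{1+\epsilon/2}$, and hence $h_t<(1+\epsilon)z^2$.*

*Proof.* The statistic $W_t$ is unchanged by rescaling the residuals, so it suffices to condition on $B$. Fix $k$ and $K$. Outside an event of probability $\alpha^2$, replacing $\tilde\sigma$ by 1 can only increase each $Z_I$. After this replacement, different bands are independent, and so are the two terms of (2.2).

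By Chernoff's bound, the first term exceeds $x$ with probability at most $e^{-x/2}$. The second is the conditional mean of the $\chi^2_1$ variable $\langle A_I,B_I\rangle^2/\|B_I\|^2$ given the direction of $A_I$. With Jensen's inequality, these facts give $Ee^{\theta Z_I}\le(1-2\theta)^{-3/2}$. For $1/4\le\theta<1/2$, each summand in (2.3) thus has exponential moment at most $1+(1-2\theta)^{-3/2}/\log^2n$. Since $|\mathcal P_K|\le3\log^2n$,
$$\Pi_t(W_t\ge x)\le t\alpha^2+t(\log n)\exp\{3(1-2\theta)^{-3/2}-\theta x\}.$$
Take $\theta$ close to $1/2$, and use (C2) and (A.1). □

**Lemma 2** *For any valid chart, any $(g,\delta)$ and any $\xi>0$, there are signs $\omega_\ell=\pm1$ such that, at the pair $(\omega_\ell g_\ell,\omega_\ell\delta_\ell)_\ell$,*
$$\Pr(T\le t)\le t\alpha\,e^{J/2+\xi}+5J/\xi^2,\qquad J=J(g,\delta).$$

*Proof.* Take independent uniform signs. Let $P_1$ be the resulting mixture of OC laws, and let $P_0$ be the mixture of IC laws with curve $\{\omega_\ell(g_\ell+m\delta_\ell/t)\}_\ell$. Validity gives $P_0(T\le t)\le t\alpha$. The log-likelihood ratio of the first $t$ profiles is $\Lambda=\sum\Lambda_\ell$ where, omitting the index on the right,
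$$\Lambda_\ell=\log\cosh(aA+bB)-\log\cosh(bB)-a^2/2 .$$
This is even in $(A,B)$, so its $P_1$-law can be computed with $\omega_\ell=1$.

Let $V_u\sim N(u,u)$ and $\psi(u)=E\tanh V_u$. Since $E(\operatorname{sign}V_u\mid|V_u|)=\tanh|V_u|$, we also have $\psi(u)=E\tanh^2V_u$. Since $\tanh$ is odd and 1-Lipschitz, $\psi(u)\le u$. The heat equation gives
$$\frac{d}{du}E\log\cosh V_u=\frac{1+\psi(u)}2$$
(cf. Guo, Shamai and Verdú (2005)). Therefore
$$E\Lambda_\ell=\frac12\int_{b^2}^{a^2+b^2}\psi(u)\,du\le\frac12\left(\frac{a^4}2+a^2b^2\right).$$
By the Gaussian Poincaré inequality,
$$\begin{aligned}\operatorname{Var}\Lambda_\ell&\le a^2\psi(a^2+b^2)+b^2E\{\tanh(aA+bB)-\tanh(bB)\}^2\\&\le a^2(a^2+b^2)+b^2\min(4,a^2+a^4)\le a^4+5a^2b^2 .\end{aligned}$$
Thus $E\Lambda\le J/2$ and $\operatorname{Var}\Lambda\le5J$. Now apply
$$P_1(T\le t)\le e^xP_0(T\le t)+P_1(\Lambda>x) \tag{A.2}$$
with $x=J/2+\xi$, and use Chebyshev's inequality. □

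For a band $I$ of size $p$, put $P=p+\|a_I\|^2$, $Q=p+\|b_I\|^2$, and
$$e_I=\frac{\|a_I\|^4}{2P}+\frac{p\langle a_I,b_I\rangle^2}{PQ}.$$

**Lemma 3** *Let $z^2=o(n)$, $0<\epsilon<1$ and $1\le\xi=O(z)$. For large $n$, at $k=\tau$, with probability at least $1-10e^{-\xi^2}$,*
$$Z_I^{1/2}\ge(1-\epsilon)e_I^{1/2}-9\xi/\epsilon-o(z).$$
*The remainder is uniform in $g$, $\delta$ and $I\in\mathcal P_K$.*

*Proof.* A $\chi^2_p$ variable with noncentrality $\mu$ differs from $p+\mu$ by an amount between $-2\xi(p+2\mu)^{1/2}$ and $2\xi(p+2\mu)^{1/2}+2\xi^2$, except with probability $2e^{-\xi^2}$ (Birgé (2001, Lemma 8.1)). Apply this to the squared norms of $A_I$, $B_I$ and $(A_I\pm B_I)/\sqrt2$, and to the residual sum of squares. The one-sided lower bound, which fails with probability at most $e^{-\xi^2}$, also controls the $\alpha^2$-quantile on taking $\xi=z$. Hence $\tilde\sigma^{-2}\ge1-O(z/\sqrt n)$.

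Write $Z_I=Z'+Z''$ and $e_I=e'+e''$ for the two terms of each. We have
$$\|A_I\|^2/\tilde\sigma^2\ge P-3\xi\sqrt P-O(Pz/\sqrt n).$$
Since $\varphi$ is nondecreasing and $p\varphi(x/p)\ge(x-p)_+^2/(2x)$,
$$\sqrt{2Z'}\ge\sqrt{2e'}-3\xi-O(z\sqrt{P/n}).$$
The last term is $o(z)+o(\sqrt{e'})$, because $\sqrt P\le\sqrt p+\sqrt{2e'}$ and $p\le n/\log n$.

If $\xi>\epsilon\sqrt p/5$, then $\sqrt{e''}\le\sqrt p\le5\xi/\epsilon$. Otherwise $\|A_I\|^2\le(1+\epsilon)P$ and $\|B_I\|^2\le(1+\epsilon)Q$, and polarization gives
$$|\langle A_I,B_I\rangle-\langle a_I,b_I\rangle|\le4\xi\sqrt{P+Q}.$$
As $p(P+Q)\le2PQ$, we get $\sqrt{Z''}\ge(\sqrt{e''}-6\xi)/(1+\epsilon)$. The triangle inequality in $\mathbb R^2$ combines the bounds for $Z'$ and $Z''$. □

The next lemma shows that boundedly many bands carry enough of the information in (3.1).

**Lemma 4** *Assume (C1)–(C3) and let $0<\epsilon\le1$. There are $K$ and $\eta\in(0,1]$, depending only on $\epsilon,r,s$, with the following property. If $u\asymp z$ and $\Psi\ge(1+\epsilon)u$, then for large $n$ and all $(g,\delta)\in\mathcal E(r,M)\times\mathcal D$,*
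$$\sum_{I\in\mathcal P_K}e_I\,1\{e_I\ge\eta u^2\}\ge(1+\epsilon)u^2 .$$
*For fixed $\ell_0$, the first $\ell_0$ coefficients of $g$ may be changed arbitrarily.*

*Proof.* Put $R^2=\kappa H\rho^2$, $\beta=m/\tau$ and $c=(\kappa H)^{1/2}(t/m)g$. Then $\|a\|\ge R$ and $b=\sqrt\beta(a+c)$. For each band, let $v=\|a_I\|$ and $w=\min(v,\|c_I\|)$. If $w<v$, then $\langle a_I,b_I\rangle\ge\sqrt\beta\,v(v-w)$ and $\|b_I\|^2\le4\beta v^2$. So in all cases
$$e_I\ge\frac{v^4}{2(p+v^2)}+\frac{p\beta v^2(v-w)^2}{(p+v^2)(p+4\beta v^2)}. \tag{A.3}$$

Let $d=(L/\rho)^{1/s}$, $d'=(M/\rho)^{1/r}$ and $d_*=\min(d,d')$. Consider two trial pairs in (3.1), both with $\|\delta\|=\rho$. In the first, $\delta$ is constant on the first $\lfloor d\rfloor$ indices and $g=0$. In the second, $\delta$ is constant on the first $\lfloor d_*\rfloor$ indices and $g=-m\delta/t$. They give
$$u^2\le\Psi^2\le2R^4\min\{(1+\beta)/d,\ 1/d_*\}. \tag{A.4}$$
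By (C3), this implies $u^2\log(1/\rho)=o(R^2)$.

Set $\gamma=2^{-2/K}$ and $\Delta=2^{\min(r,s)/K}$. Choose $K$ and $\zeta\in(0,1]$ so that
$$\Delta^4\gamma^{-2}(1+4\zeta)^2<1+\epsilon .$$
Suppose the conclusion fails at some pair, so that every $e_I\le2u^2$. We modify the vector $(v_I)$ in three steps and then construct a pair with $J<\Psi^2$.

*Step 1.* For a large constant $\Gamma$, keep only the bands with $\min I\le\Gamma d$. By (C1) they cover all indices up to $\Gamma d$, so the squared norm lost is at most $\Gamma^{-2s}R^2$. There remain $O\{\log(1/\rho)\}$ bands.

*Step 2.* Fix $p_0>\max\{2\ell_0,(\gamma-\gamma^2)^{-1}\}$. Delete the bands with $p<p_0$ or $v^2>\zeta p$. These include all bands meeting $\{1,\dots,\ell_0\}$, and by (A.3) each has $v^2=O(u^2)$. In each remaining band with $\beta v^2>\zeta p$, replace $v$ by $w$; here (A.3) gives $(v-w)^2=O(u^2)$. These changes have total norm $o(R)$. With the new $v$ and the original $e_I$, every remaining band satisfies
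$$j_I:=\{v^4/2+\beta v^2(v-w)^2\}/p\le(1+4\zeta)^2e_I .$$

*Step 3.* Delete the bands with $e_I<\eta u^2$. They have $j_I\le25\eta u^2$. Geometric growth of the bands gives $\sum_{\min I\le x}\sqrt p\le C_K\sqrt x$, where $C_K$ denotes a constant depending only on $K$. We bound $\sum v^2$ over three groups of deleted bands.

- If $\beta\le1$ or $w\le v/2$, then $j_I\ge(1+\beta)v^4/(4p)$. By (A.4), these bands contribute at most $C_K\sqrt{\eta\Gamma}R^2$.
- Bands with $\min I\le\Gamma d_*$ have $j_I\ge v^4/(2p)$. By (A.4), they also contribute at most $C_K\sqrt{\eta\Gamma}R^2$.
- The others have $t/m<2$, $v<2\|c_I\|$ and $\min I>\Gamma d'$. They contribute at most $16\Gamma^{-2r}R^2$.

Choose $\Gamma$ large and then $\eta$ small. The surviving vector $(v_I)$ then has norm at least $R/\Delta$.

Now map each surviving band $I=\{i+1,\dots,i+p\}$ to
$$I'=\{\lfloor\gamma i\rfloor+1,\dots,\lfloor\gamma(i+p)\rfloor\}.$$
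These sets are disjoint, have sizes $p'\ge\gamma^2p$, and satisfy $\max I'\le2^{-1/K}\min I$. Put $a'_\ell=\Delta v/\sqrt{p'}$ and $c'_\ell=-\Delta w/\sqrt{p'}$ on $I'$, and zero elsewhere. The lower indices offset the factor $\Delta$ in both Sobolev norms, and $\|a'\|\ge R$. The corresponding pair therefore lies in $\mathcal E(r,M)\times\mathcal D$, and
$$\Psi^2\le\Delta^4\gamma^{-2}\sum j_I<(1+\epsilon)^2u^2 .$$
This is a contradiction. □

**Proof of Proposition 2.** Both classes are closed under sign changes. So (i) follows from Lemma 2 at the minimizer of (3.1), with $\xi=z^{3/2}$.

For (ii), take $\epsilon<1$ with $\Psi\ge(1+\epsilon)z$. Lemma 4 supplies at most $\lceil2/\eta\rceil$ bands, each with $e_I\ge\eta z^2$, whose $e_I$ sum to at least $(1+\epsilon)z^2$. Apply Lemma 3 to them, with $\xi=\sqrt z$ and a sufficiently small constant in place of $\epsilon$. Their penalties total $o(z^2)$, so $W_t\ge(1+\epsilon/2)z^2$ with probability tending to 1 uniformly. Lemma 1 then gives $T\le t$. Also $\Pr(T\le\tau)\le\tau\alpha\to0$.

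For (iii), apply Lemma 4 with $(r,M)=(s,L)$, for which $\Psi\ge HU$, to the pair $(-m\delta/t,\delta)$. This pair has $b=0$, so no other $g$ has smaller $e_I$, and the preceding argument applies. For an invariant chart the law of $T$ is free of $g$, so the converse follows from Lemma 2 and the first pair in (3.3). □

The same argument gives an exponential bound. For each $\nu\ge1$ there is $C_\nu$, depending only on $\nu,r,s$, such that for large $n$ and all pairs covered by Proposition 2(ii),
$$\Psi\ge C_\nu z\quad\Longrightarrow\quad\Pr(T>t)\le\alpha^\nu. \tag{A.5}$$
Indeed, Lemma 4 with $\epsilon=1$ and $u=C_\nu z/2$ gives a band with $e_I\ge\eta u^2$. If $C_\nu$ is large, Lemma 3 with $\epsilon=1/2$ and $\xi=\sqrt\nu z$ gives $Z_I\ge4z^2$, except with probability $10\alpha^{2\nu}$.

**Proof of Proposition 3.** The ratio $G^2/m=\tau(m/t)(1+m/t)$ increases with $m$. Hence $G(\lambda m)\ge\sqrt\lambda\,G(m)$ for $\lambda>1$. Also, (C2) holds for all $m=O(m^*)$.

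(i) Translating the data preserves validity, so we may take $g=0$. For $m=\lfloor m^*/\lambda\rfloor$ we have $GU\le z/\sqrt\lambda$. Lemma 2 and the second pair in (3.3) give shifts with $\Pr(T\le\tau+m)\to0$. Let $\lambda\downarrow1$.

(ii) For $0<\epsilon<1$, split $\delta=\delta'+\delta''$, where $\delta'$ retains the coordinates with $t|g_\ell|/m\le\epsilon|\delta_\ell|$. If $g\in\mathcal E(r,M)$, then $\delta''\in\mathcal E(r,M')$ with $M'=Mt/(\epsilon m)$. Either $\|\delta'\|\ge(1-\epsilon)\rho$ or $\|\delta''\|\ge\epsilon\rho$. Therefore
$$\Psi\ge\min\big\{(1-\epsilon)G\,U_{s,L}((1-\epsilon)\rho),\ H\,U_{r,M'}(\epsilon\rho)\big\}. \tag{A.6}$$

Take $m=\lceil\lambda m^*\rceil$ with $\lambda>1$ fixed. By (3.2), the first entry eventually exceeds $\lambda^{1/3}z$ if $\epsilon$ is small. In case (b), $t/m\to1$ and $H\sim\tau$, so the second entry divided by $z$ tends to infinity. In case (a), $t/m$ is bounded and $H\asymp D$. There we may take $r=s$ and $M$ arbitrarily small, after setting aside finitely many coefficients of $g$. By (3.2), this makes the second entry exceed $\lambda^{1/3}z$. In both cases $\Psi\ge\lambda^{1/3}z$ for large $n$.

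Next compare the OC law with the IC law having curve $g+\delta$. Their likelihood ratio has second moment $\exp(\tau\kappa\|\delta\|^2)$. By Proposition 1 and the Cauchy–Schwarz inequality,
$$\Pr(T>j)\le\exp[\{\tau\kappa L^2-\alpha(j-m_0)\}/2].$$
Thus $ET^2=O\{(\tau n/\alpha)^2\}\le\alpha^{1-\nu}$ for some fixed $\nu$, because $\log n=O(z^2)$.

Let $m_i=\lceil\lambda_im^*\rceil$, with $\lambda_1>1$ and $\lambda_2>\max(\lambda_1,C_\nu^3)$. Proposition 2(ii) and (A.5) give
$$E(T-\tau)_+\le m_1+m_2\Pr(T>\tau+m_1)+\{ET^2\Pr(T>\tau+m_2)\}^{1/2}=m_1+o(m^*).$$
Since $\Pr(T>\tau)\to1$, letting $\lambda_1\downarrow1$ proves (ii).

(iii) If $\vartheta\ge1$, apply Proposition 2(iii) with $m=\lfloor\mu D\rfloor$ for any fixed $0<\mu<\vartheta/(\vartheta-1)$. If $\vartheta<1$, the first pair in (3.3) has $J\le\{\vartheta^2+o(1)\}z^2$ for every $m$. Use Lemma 2 with $\xi=z^{3/2}$ and $t=\lfloor\alpha^{-(1-\vartheta^2-\epsilon)}\rfloor$. It gives shifts with $\Pr(T\le t)\to0$, and $\tau=o(t)$. Let $\epsilon\downarrow0$.

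(iv) Let $\delta$ be extremal for $U_{r,M}(\rho)$. It has norm $\rho$ and is supported on the first $O(\rho^{-1/r})$ indices, so it lies in $\mathcal D$ for large $n$. With $g=-m\delta/t\in\mathcal E(r,M)$ we have $J\le\{\vartheta'^2+o(1)\}z^2$. Proceed as in (iii). □

**Proof of Proposition 4.** (i) Along subsequences, either $\|a_I\|^2/p$ is bounded away from zero in some band, so that $e_I/z^2\to\infty$, or $\sum e_I\sim\mathcal I$. In either case Lemmas 1 and 3 apply as before.

(ii) On each band supporting $\delta$, draw $(a'_\ell,b'_\ell)$ independently from $N(0,\Sigma)$, where $p\Sigma$ is the Gram matrix of $(a_I,b_I)$. Leave the other coordinates unchanged. Since $p\to\infty$, the resulting pair has the stated Gram matrices with probability tending to 1. For the IC mixture, keep $b'$ and set $a'=0$.

Put $f=\Sigma_{12}/(1+\Sigma_{22})^{1/2}$ and $q=\Sigma_{11}-f^2\in[0,\Sigma_{11}]$. Under the OC mixture, $A_\ell=fX+(1+q)^{1/2}X'$, where $X$ is the standardized $B_\ell$ and $X'$ is an independent standard normal variable. The log-likelihood ratio of this coordinate is
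$$\{A_\ell^2-X'^2-\log(1+q)\}/2 .$$
Its variance is $f^2+\Sigma_{11}^2/2$, and its mean is at most half of that. Summing gives variance $\mathcal I$ and mean at most $\mathcal I/2$. Now use (A.2) with $x=\mathcal I/2+z^{3/2}$. □

**Proof of Proposition 5.** Only the bound on $h_t$ needs proof. Let $P_0$ be the IC law with curve $g+m\delta/t$. Lemma 1 bounds the unconditional probability $P_0\{W_t\ge(1+\epsilon)z^2\}$ by $\alpha^{1+\epsilon/2}$. By (A.1) and Markov's inequality, the permutation limit satisfies
$$P_0\{h_t\ge(1+\epsilon)z^2\}\le2\alpha^{\epsilon/2}.$$

At $x_i$, the OC mean vector over time differs from its $P_0$-value by $\sigma\theta_i\mathbf e$. Here $\theta_i=H^{1/2}\delta(x_i)/\sigma$, and $\mathbf e$ is a unit vector with zero sum. The likelihood ratio of the order statistics at $x_i$ has second moment $E\exp(\theta_i^2\langle\mathbf e,\pi\mathbf e\rangle)$, where $\pi$ is a uniform permutation. By Hoeffding's lemma this is at most $\exp(\theta_i^4/2)$.

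The likelihood ratio of $S_t$ therefore has second moment $\alpha^{-o(1)}$. The Cauchy–Schwarz inequality now shows that $h_t<(1+\epsilon)z^2$ with OC probability tending to 1. □
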